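# Fidelity and Stability of Greedy Distillation Decision Trees Are Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

A black-box model is often explained by distilling it into a greedy decision tree. The explanation is useful when the tree is stable and faithful to its teacher. Sufficient conditions are known for both properties. We prove that no algorithm decides either one when the depth is not bounded in advance. We construct a single ReLU network, with two hidden layers and rational weights, on which tree induction under squared error and uniform sampling runs a universal counter machine. The machine's input is encoded in the endpoints of the sampling box. A four-leaf tree always explains 99% of the teacher's variance. The population greedy tree eventually explains 99% if the machine halts, and never more than 1% otherwise. Thus no computable function bounds the size of the successful trees. With some computable irrational weights, this remains true while every node has a unique optimal split. A variant shows that split oscillation at a node holding 99% of the probability is undecidable. The population fidelity result extends to the Gini index. The regression results persist for trees fitted to $n$ observations, provided the depth tends to infinity and is at most $c\log n$ for a small constant $c$. All results are worst-case.

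**Keywords:** Knowledge distillation, Decision tree, Structure stability, Model fidelity, Undecidability.

## 1 Introduction

Neural networks and other black-box models now inform many decisions that people need to understand. Knowledge distillation (Hinton et al., 2015) offers a route to an explanation: a transparent student is trained on pseudo data labeled by the black-box teacher. Decision trees have long served as students (Craven and Shavlik, 1996; Bastani et al., 2017). Lu and Lee (2022) call the result a distillation decision tree (DDT) and ask two things of it. Its structure should be stable as the pseudo sample grows, and it should retain the accuracy of the teacher. They study the convergence of a split when the optimal split is unique, and they propose repeated simulation to detect the oscillation that occurs when it is not. This leaves a basic question. For which teachers and sampling spaces is the whole tree stable and faithful?

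Most existing answers are sufficient conditions. For stability, Bühlmann and Yu (2002) and Banerjee and McKeague (2007) analyzed split points, Zhou et al. (2018) developed tests for split selection, and Huang et al. (2025) proved that distilled subgroups converge under uniqueness and separation assumptions. For fidelity, greedy trees are known to learn additive functions (Scornet et al., 2015; Klusowski and Tian, 2024) and functions with sufficient impurity decrease (Chi et al., 2022; Mazumder and Wang, 2023). For sparse functions of uniform binary covariates, a combinatorial staircase property essentially separates success from failure (Tan et al., 2024). One might hope for a checkable characterization with continuous covariates too.

The known negative results do not exclude this. Finding an optimal tree is NP-hard (Hyafil and Rivest, 1976), and greedy trees can be far larger than optimal ones (Blanc et al., 2020, 2021), but these results concern finite domains, where exhaustive computation settles every instance. The closest construction is due to Biau et al. (2008), who used infinitely many stripes to distract a greedy tree from a checkerboard forever. We borrow this idea of an endless distraction. Our teacher has only finitely many linear pieces, and the distraction carries out a computation.

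We prove that no checkable characterization exists, even for one fixed feedforward network whose weights are known. Under squared error and uniform sampling, it is undecidable from the sampling box whether the population DDT ever becomes faithful. The size it needs when it succeeds exceeds every computable bound, although four well-chosen leaves always suffice. For a second network, it is undecidable whether all nodes of appreciable probability have unique optimal splits. Both statements carry over to fitted trees whose depth grows at most like a small multiple of $\log n$. Universality is known for other systems, including recurrent networks (Siegelmann and Sontag, 1995) and learning dynamics in games (Andrade et al., 2023). Here the network has no memory, and the split search does the computing. We encode machines by arithmetic following Minsky (1967) and Conway (1972).

Section 2 fixes the setting, and Section 3 states the theorems. Section 4 builds the teacher. Section 5 discusses the scope of the results. Proofs are collected in Appendix A.

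## 2 Distillation Decision Tree

### 2.1 Splitting Criteria

A *sampling space* $\Omega$ is a product of covariate supports, each a compact interval or $\{-1,1\}$. Let $X$ be uniform on $\Omega$. A split divides a box $A\subseteq\Omega$ by thresholding one covariate. Its *gain* is

$$\Delta=\tau(1-\tau)(m_l-m_r)^2, \tag{1}$$

where $\tau$ is the conditional probability of the left child and $m_l,m_r$ are the mean responses in the children. A split is *optimal* if it maximizes (1). This is the sum of squared errors (SSE) criterion. For a response in $\{0,1\}$ it is also the Gini criterion, with children weighted by size as in Breiman et al. (1984).

### 2.2 Tree Induction via Knowledge Distillation

- **Teacher model.** The teacher is a bounded function $f$ on $\Omega$.
- **Knowledge.** Pseudo data are independent copies of $(X,f(X))$. The *all-at-once* scheme uses one sample of size $n$ for the whole tree. The *resampling* scheme draws $n$ fresh points in every node.
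- **Student model.** The *fitted tree* of depth $K$ maximizes the empirical gain at each node of smaller depth that contains two distinct points. Ties are broken uniformly at random, and leaves predict average responses. The *population tree* uses exact gains and exact means.

Statements about population trees hold for every way of breaking ties.

**Definition 2.1 (Fidelity).** The fidelity of a predictor $\hat f$ is $1-E_X(f(X)-\hat f(X))^2/\operatorname{Var}f(X)$. We write $R_K^2$ for the fidelity of the population tree of depth $K$.

**Definition 2.2 (Trunk).** The trunk is the path from the root that always enters the child of larger probability. It ends if the two children have equal probability.

## 3 Tree Fidelity and Structure Stability

Fix a universal counter machine (Minsky, 1967). Let $H\subset\mathbb N$ be the undecidable set of inputs on which it halts, and let $\operatorname{time}(e)$ be its running time on input $e$. Fix a rational $\eta\in(0,1/10]$, for example $\eta=0.01$.

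### 3.1 Tree Fidelity

**Case 1:** The response is continuous.

**Theorem 3.1 (Fidelity under the SSE criterion).** *There are a ReLU network $f$, with two hidden layers and rational weights, and a computable sequence of sampling spaces $\Omega_e$, with rational endpoints and two binary covariates, such that the following hold.*

1. *On every $\Omega_e$, some four-leaf tree has fidelity at least $1-\eta$.*
2. *If $e\notin H$, then $R_K^2\le\eta$ for every $K$.*
3. *If $e\in H$, there is a finite $K(e)\ge\operatorname{time}(e)$ such that $R_K^2\le\eta$ for $K\le K(e)$ and $R_K^2\ge1-\eta$ for $K\ge K(e)+2$.*

*The spaces $\Omega_e$ differ in one number, the common upper endpoint of three covariates. If the output weights may lie in $\mathbb Q[1/\pi]$, then $f$ can be chosen so that, in addition, every node of every one of these population trees has a unique optimal split.*

See proof in Appendix A. By the last assertion, the uniqueness assumption of Lu and Lee (2022) does not remove the difficulty.

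**Case 2:** The response is categorical.

**Theorem 3.2 (Fidelity under the Gini criterion).** *Add two covariates with support $[0,1]$ to each $\Omega_e$. There is a binary teacher, given by the sign of a rational ReLU network with two hidden layers, with the following property. If $e\notin H$, its population Gini tree disagrees with it with probability at least $1/2-\eta$ at every depth. If $e\in H$, this holds through depth $K(e)$, and the disagreement is at most $\eta$ from depth $K(e)+2$ on.*

See proof in Appendix A.

### 3.2 Split Oscillation

**Theorem 3.3 (Oscillation under the SSE criterion).** *There is a rational ReLU network $f'$ with two hidden layers whose population tree on $\Omega_e$ behaves as follows.*

1. *If $e\notin H$, every node of probability greater than $\eta$ has a unique optimal split.*
2. *If $e\in H$, the trunk node at depth $K(e)$ has probability at least $1-\eta$ and has exactly two optimal splits, on different covariates. Its ancestors have unique optimal splits.*

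See proof in Appendix A.

### 3.3 Finite Samples

The next theorem lets the depth grow with the sample size. It also covers ordinary regression trees fitted to noisy data.

**Theorem 3.4 (Fitted trees).** *There is a constant $c>0$, independent of $e$, with the following property. Let $K_n\to\infty$ with $K_n\le c\log n$, and fit a tree of depth $K_n$ on $\Omega_e$ by either scheme.*

1. *Suppose the responses are bounded and $E(Y\mid X)=f(X)$. With probability tending to one, the fidelity is at most $\eta$ if $e\notin H$ and at least $1-\eta$ if $e\in H$.*
2. *Suppose $Y=f'(X)$. If $e\notin H$, then with probability tending to one the fitted and population trunks use the same covariates through depth $K_n$, and their cut points differ by $o(1)$ uniformly. If $e\in H$, each of the two covariates in Theorem 3.3 is selected at depth $K(e)$ of the trunk with limiting probability $1/2$.*

See proof in Appendix A.

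### 3.4 Consequences

**Corollary 3.5.** *For the fixed teachers above, no algorithm can decide from the sampling space*

1. *whether the population tree of $f$ eventually has fidelity at least $1-\eta$ or never has fidelity above $\eta$, given that one of these holds;*
2. *whether every node of the population tree of $f'$ with probability greater than $\eta$ has a unique optimal split.*

*This includes Monte Carlo algorithms that need only be correct with probability $2/3$. Moreover, among the spaces on which the tree of $f$ succeeds, no computable function of the space bounds the number of leaves it needs to exceed fidelity $\eta$, whatever order of growth or pruning is used.*

See proof in Appendix A.

## 4 Construction of the Teacher Model

The main part of the teacher is the product $w_1w_2$ of the two binary covariates. It contributes no gain until one of them is split. The rest of the teacher is small, and it makes the tree shave thin slices from the other sides of the box. The numbers of slices removed serve as registers. A binary covariate acquires positive gain only when the computation halts.

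### 4.1 Splits of a Hinge

**Lemma 4.1.** *Let $X$ be uniform on $[-1,h]$, where $0<h\le1/2$, and let the response be $2X_+=2\max(X,0)$.*

1. *The unique optimal cut $\kappa(h)$ is the positive root of $2t^2+(3-h)t-h=0$. It satisfies $h/3\le\kappa(h)\le h/(3-h)$ and $0<\kappa'(h)<1$.*
2. *The mean response is $h^2/(1+h)$. The optimal gain is Lipschitz in $h$ and equals $(32/27)h^3(1+O(h))$.*
3. *If a cut attains at least $1-\nu$ times the optimal gain, with $\nu\le1/100$, then it is positive and within $3h\sqrt\nu$ of $\kappa(h)$.*

See proof in Appendix A.

A *hinge covariate* $x$ starts with support $[-1,3^{-\ell_0}]$ and enters the teacher through $2x_+$. Inside polynomials we denote this feature by $x$ as well. The *level* $\ell(x)$ at a trunk node is $\ell_0$ plus the number of cuts made in $x$ so far. All initial levels will be at least a large constant $s_0$. We write $a\doteq b$ when $a/b\to1$ as $s_0\to\infty$, uniformly in the input and the depth.

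Let the response be a multilinear polynomial $g$ in hinge features and unsplit binary covariates. Let $\mu$ be the vector of their means in a node. By independence, the conditional mean of $g$ given $x$ is affine in the feature, with slope $\partial_xg(\mu)$. So whenever this slope is nonzero, the best cut in a hinge covariate is $\kappa(h)$, regardless of the other covariates.

The *score* of a covariate is the square root of $27/32$ times its best gain. Put $\beta=\sqrt3$. The errors in Lemma 4.1 are summable over successive cuts, so

$$\operatorname{score}(x)=|\partial_xg(\mu)|\,b_x,\qquad \mu_x\doteq\beta^{-4\ell(x)},\qquad b_x\doteq\beta^{-3\ell(x)}. \tag{2}$$

An unsplit binary covariate has $\mu_x=0$ and $b_x=\sqrt{27/32}$. Two hinge covariates with the same initial support and the same level have *exactly* the same mean. This gives us exact tests for equality.

### 4.2 An Arithmetic Machine

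We use a form of Conway's (1972) encoding. The congruences will make the degrees in Section 4.4 integers.

**Lemma 4.2.** *There are an integer $M\equiv1\pmod4$, rationals $r_0,\dots,r_{M-1}>1$, and a set $I$ of residues modulo $M$ such that:*

1. *each $Mr_i$ is an integer congruent to $1$ modulo $4$;*
2. *$\Gamma(T)=r_{T\bmod M}\,T$ maps positive integers to positive integers;*
3. *for every $s_0\ge1$, there is a computable $T_0(e)\ge Ms_0$ whose $\Gamma$-orbit reaches a residue in $I$ if and only if $e\in H$, and then first does so after $\operatorname{time}(e)$ steps.*

See proof in Appendix A.

### 4.3 The Clock

Take hinge covariates $y_1,\dots,y_N$, all with initial level $s_0$. The clock is in *round $s$ at position $j$*, where $0\le j<N$, if $y_1,\dots,y_j$ have level $s+1$ and the others have level $s$. Choose rationals $2\ge c_1>\dots>c_N\ge1$ and set

$$Q=\sigma_D(c_1y_1,\dots,c_Ny_N),$$

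where $\sigma_D$ is the elementary symmetric polynomial of degree $D$.

**Lemma 4.3.** *Let $D\ge2$, $N\ge19D$, and $s_0$ be large. For the response $Q$, in round $s$ at position $j$,*

$$\operatorname{score}(y_{j+1})\doteq\Lambda:=\lambda_j\beta^{-(4D-1)s}$$

*for a constant $\lambda_j>0$. This score exceeds all other scores by a fixed factor greater than one.*

See proof in Appendix A.

### 4.4 The Program

There are five more hinge covariates. The *timer* $u_1,u_2,u_3$ stores an integer $T$ by having common level $5T-1$. It starts at $T=T_0(e)$. The *flag* $v_1,v_2$ starts at level $5Ms_0$. These five, together with $w_1,w_2$, are the *work covariates*. Put

$$U=3u_1-2u_2-u_3.$$

The mean of $U$ is zero whenever the three timer levels agree. Let $\omega=w_1$ for the teacher $f$, and $\omega=(w_1+w_2)/2$ for $f'$.

Round $s$ processes the times $m=Ms+i$ for $i=0,\dots,M-1$. At each time it runs four instructions from Table 1. An instruction consists of a polynomial $P$ and a threshold $\Theta$. It will cause the tree to split greedily for $P$ until all scores of $P$ are below $\Theta$.

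**Table 1:** Instructions at time $m=Ms+i$, with $L=5m$.

| Instruction | $P$ | $\Theta$ | Effect |
|---|---|---|---|
| 1. Reset | $2v_1+v_2$ | $4\beta^{-3L}$ | Both flag levels become $L$ |
| 2. Test | $v_1u_1$ | $3\beta^{-7L}$ | If $T=m$, cut $v_1$ once ("fire") |
| 3. Advance | $U$ | $4\beta^{-3(L+4)}$ | $T\leftarrow\max(T,m+1)$ |
| 4. Multiply, if $i\notin I$ | $(v_2-v_1)U$ | $\frac{32}{9}\beta^{-4L-3(r_iL-1)}$ | If fired, $T\leftarrow r_im$ |
| 4. Halt, if $i\in I$ | $(v_2-v_1)\omega$ | $\beta^{-7L}$ | If fired, split a binary covariate |

Number the instructions of a round by $\alpha=1,\dots,4M$ in order. Each threshold is a constant times $\beta^{-as}$, where $a$ is $15M$, $35M$ or $20M+15Mr_i$. All of these are congruent to $3$ modulo $4$. Therefore

$$\Theta_\alpha=\theta_\alpha\beta^{-(4d_\alpha-1)s}$$

with $\theta_\alpha>0$ and a positive integer $d_\alpha$. Set $D=2+\max_\alpha d_\alpha$ and $N=19D+16M$. Define the *gate*

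$$W_\alpha=\gamma_\alpha\,(y_{4\alpha-1}-y_{4\alpha-3})(y_{4\alpha}-y_{4\alpha-2})\,\Pi_\alpha, \tag{3}$$

where $\Pi_\alpha$ is the product of the last $D-d_\alpha-2$ clock features. Choose the rational $\gamma_\alpha$ so that

$$\chi_\alpha:=\gamma_\alpha(8/9)^2\theta_\alpha/\lambda_{4\alpha-2}\in[1,1.01]. \tag{4}$$

Finally, let $J_1,\dots,J_{N+5}$ list the monomials $\prod_{l\ne j}y_l$ for $j\le N$, and $x\prod_l y_l$ for $x\in\{u_1,u_2,u_3,v_1,v_2\}$. Put

$$g=Q+\sum_{\alpha=1}^{4M}W_\alpha P_\alpha+\sum_{k=1}^{N+5}\zeta^kJ_k. \tag{5}$$

We take $\zeta=1/\pi$ for the last assertion of Theorem 3.1, and $\zeta=0$ otherwise. The polynomial $g$ is multilinear and depends on neither $e$ nor $s_0$.

**Proposition 4.4 (Simulation).** *For every sufficiently large $s_0$ there are constants $c_0,C_0>0$ with the following property. For each $e$ there is $K(e)\ge\operatorname{time}(e)$, finite exactly when $e\in H$ and the same for all the above choices of $\omega$ and $\zeta$, such that in the population tree of $g$:*

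1. *every trunk node of depth $k<K(e)$ has a unique optimal split, which is on a hinge covariate;*
2. *if $K(e)$ is finite, the optimal splits at that depth are exactly those on the binary covariates occurring in $\omega$;*
3. *at each of these nodes, the optimal gain is at least $\exp(-C_0(k+1))$, where $k$ is the depth, and every nonoptimal covariate has best gain at most $1-c_0$ times the optimal gain.*

See proof in Appendix A.

### 4.5 From a Polynomial to a Network

A ReLU network cannot compute products exactly. However, the split search sees only conditional means given one covariate. We combine two classical devices: convolution turns a hinge into a power, and the sum modulo one of two independent uniform variables is independent of each.

**Lemma 4.5.** *Add $2N$ "masked" covariates, uniform on $[0,1]$. There is a ReLU network $\mathcal N$ with two hidden layers whose conditional mean, given all the original covariates and any one masked covariate, equals $g$. Its hidden weights are rational, its output weights lie in $\mathbb Q[\zeta]$, and it depends on $w_1,w_2$ only through $\omega$.*

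See proof in Appendix A.

Let $\varepsilon=\eta/5$. Choose a rational $\delta>0$ such that $|\delta\mathcal N|\le\varepsilon$ whenever all hinge covariates lie in $[-1,1/2]$. The teachers $f$ and $f'$ are

$$|w_1+w_2|-1+\delta\mathcal N=w_1w_2+\delta\mathcal N, \tag{6}$$

for the respective choices of $\omega$. Fix $s_0$ large enough for Proposition 4.4 and for

$$(1+3^{-s_0})^{-(N+5)}\ge1-\varepsilon. \tag{7}$$

The initial supports specified above define $\Omega_e$.

## 5 Conclusion

Greedy tree induction on a fixed feedforward network can perform arbitrary computation. As a result, no algorithm decides whether a DDT of unrestricted depth will become faithful, or whether its large nodes will all be stable. Any checkable sufficient condition for either property must miss some cases in which the property holds. Simulation can examine the nodes that have been grown, but in general it cannot settle what further growth will do.

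These are worst-case results. The dimension is fixed but very large, the constant $c$ is very small, and the construction depends on exact cancellations in the weights. We make no claim about typical trained networks or about fitted trees deeper than $c\log n$. The proofs cover SSE and the weighted Gini index. They do not cover Shannon entropy, for which cut points depend on the size of the signal.

Some richness in the teacher is necessary. If it is constant on the cells of a finite grid, as a random forest is, the gain is convex between consecutive grid values (compare Fayyad and Irani, 1992). A unique optimal split then lies on the grid, so a tree made of such splits has no more leaves than the grid has cells. The case of ReLU networks with one hidden layer remains open.

## A Proofs

**Proof of Lemma 4.1.** Direct integration gives the mean $\mu=h^2/(1+h)$. For a cut $t\le0$ the gain is $\mu^2(1+t)/(h-t)$, which increases in $t$. With $\tilde h=h/(1+h)$, the gain for $0\le t<h$ is

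$$G(t)=\frac{(h-t)(t+\tilde h)^2}{1+t}.$$

We have $(\log G)'(0)=1+1/h>0$ and

$$(\log G)''=-\frac1{(h-t)^2}-\frac2{(t+\tilde h)^2}+\frac1{(1+t)^2}\le-\frac1{2h^2}.$$

So the maximizer is unique and lies in $(0,h)$. Setting $(\log G)'=0$ gives the stated quadratic. It is negative at $h/3$ and positive at $h/(3-h)$. Implicit differentiation gives $\kappa'=(1+\kappa)/(3-h+4\kappa)\in(0,1)$. Substituting $\kappa(h)$ in $G$ proves part 2.

The curvature bound yields $G(t)\le G(\kappa)\exp(-(t-\kappa)^2/(4h^2))$ on $[0,h)$. In particular, every cut $t\le0$ has gain at most $\exp(-1/36)G(\kappa)<0.99\,G(\kappa)$. Part 3 follows. □

**Proof of Lemma 4.2.** In each nonhalting state, a counter machine either increments a counter, or tests a counter and decrements it if it is positive. It then moves to a state determined by the current state and the test.

Assign distinct primes congruent to $1$ modulo $4$ to the states and counters, and let $M$ be their product. Choose another such prime $q>M$. Encode a configuration by the product of its state prime, the counter primes raised to the counter values, and any power of $q$.

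The residue $i$ of an integer modulo $M$ determines which state and counter primes divide it. Suppose exactly one state prime does, and that state is not halting. Let $r_i$ be $q$ times the ratio of the next state prime to the current one, multiplied or divided by a counter prime if that counter is incremented or decremented. For every other residue let $r_i=q$.

The denominator of $r_i$ divides both $M$ and every integer with residue $i$. Hence $\Gamma$ takes integer values, $r_i\ge q/M>1$, and $Mr_i$ is a product of primes congruent to $1$ modulo $4$. On codes, $\Gamma$ performs one machine step. Let $I$ consist of the residues divisible by the halting prime. Let $T_0(e)$ encode the initial configuration with the factor $q^{s_0}\ge Ms_0$. □

**Proof of Lemma 4.3.** By (2) and homogeneity, it suffices to compare the following ideal scores. Put $\mu_l=1/9$ and $b_l=\beta^{-3}$ for $l\le j$, and $\mu_l=b_l=1$ for $l>j$. There are finitely many comparisons, so strict inequalities give a fixed margin for large $s_0$.

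Let $a=j+1$ and $l\ne a$. Let $E_1$ and $E_2$ be the elementary symmetric polynomials of degrees $D-1$ and $D-2$ in the numbers $c_k\mu_k$ with $k\notin\{a,l\}$. These numbers are at least $1/9$, so $(D-1)E_1\ge(N-D)E_2/9$. Thus $E_1\ge2E_2>0$. The two scores are

$$\lambda_j=c_a(E_1+c_l\mu_lE_2)\qquad\text{and}\qquad b_lc_l(E_1+c_aE_2).$$

If $l>a$, their difference is $(c_a-c_l)E_1>0$. If $l\le j$, the first is at least $E_1$ and the second is at most $4\beta^{-3}E_1<E_1$. □

**Proof of Proposition 4.4.** Constants $C$ depend only on $g$, and $o(1)$ refers to $s_0\to\infty$, uniformly in $e$ and the depth. A covariate *wins* if its score exceeds all others by a fixed factor greater than one.

*Step 1: the terms that act.* Every $J_k$ has degree at least $N-1>D$ in the clock. So the last sum in (5) changes every score by $o(\Lambda)$.

The first difference in (3) is nonzero only at positions $4\alpha-3$ and $4\alpha-2$. The second is nonzero only at positions $4\alpha-2$ and $4\alpha-1$. At all other positions $W_\alpha$ and its gradient vanish exactly. Hence at most one instruction affects the scores at any position. If none does, $y_{j+1}$ wins by Lemma 4.3.

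The gate itself is nonzero only at position $4\alpha-2$. There, (2) and (4) give

$$W_\alpha(\mu)\doteq\gamma_\alpha(8/9)^2\beta^{-4(D-d_\alpha)s}=\chi_\alpha\Lambda/\Theta_\alpha. \tag{8}$$

*Step 2: execution of one instruction.* Drop the index $\alpha$ from $P$ and $\Theta$. Call $|\partial_xP(\mu)|b_x$ the *local score* of a work covariate, and let $S$ be the largest local score. Assume that the five hinge work covariates have level at least $L-5$. Step 3 maintains this.

Since $P$ is homogeneous and the binary covariates have mean zero, Euler's identity and (2) give

$$|P(\mu)|\le\sum_x\mu_x|\partial_xP(\mu)|\le C\beta^{-L}S.$$

The gate is homogeneous of degree $D-d_\alpha$. So $W_\alpha P$ changes any clock score by at most

$$C\beta^{-4(D-d_\alpha-1)s-3s}|P(\mu)|\le C\Lambda\beta^{s}|P(\mu)|/\Theta\le o(1)\,\Lambda S/\Theta, \tag{9}$$

where we used $L\ge5s$. Equations (8) and (9) give three rules.

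- **(a)** At positions $4\alpha-3$ and $4\alpha-1$, all work scores are $o(\Lambda)$. The next clock covariate wins if $P(\mu)=0$ or $S\le\beta^{15}\Theta$.
- **(b)** At position $4\alpha-2$, the next clock covariate wins if $S\le0.8\,\Theta$.
- **(c)** At position $4\alpha-2$, suppose $S\ge1.2\,\Theta$ and all other local scores are at most $0.8S$. Then the work covariate attaining $S$ wins.

When an instruction ends by rule (b), rule (a) applies at the next position. It remains to check rule (a) on entry and to follow rules (b) and (c).

*Step 3: the run.* We prove by induction that at the start of time $m$ the flag levels lie in $[L-5,L]$ and the timer has common level $5T-1$, where $T$ is the first element of the $\Gamma$-orbit of $T_0(e)$ that is at least $m$. This holds at $m=Ms_0$.

We use one numerical observation. Order the numbers $a\beta^{3k}$ with $a\in\{1,2,3\}$ and $k\in\mathbb Z$. Since $\beta^3=5.196\ldots$, consecutive numbers have ratio at least $3/2$. Those with $k\le0$ are at most $0.75\cdot4$, and those with $k\ge1$ are at least $1.29\cdot4$. Now suppose that, up to a common factor, the local scores are $a_x\beta^{-3\ell(x)}$ with distinct $a_x\in\{1,2,3\}$, and the threshold is $4\beta^{-3L'}$. Then rules (b) and (c) raise each level to $\max(\ell(x),L')$ and stop. If the three timer levels start equal, the cuts cycle through $u_1,u_2,u_3$.

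*Reset.* On entry $S\le\beta^{15}\Theta$. By the observation both flag levels become $L$, so $v_2-v_1$ has mean exactly zero.

*Test.* If $T>m$, the timer level is at least $L+4$. Both local scores are below $\beta^{-7L}$ and nothing is cut. If $T=m$, the timer level is $L-1$. In units of $\beta^{-7L}$, and up to factors $1+o(1)$, the local scores of $v_1$ and $u_1$ are $9$ and $\beta^3$, while the threshold is $3$. So $v_1$ is cut. The scores become $\beta$ and $\beta^{-1}$, and the instruction ends. The entry condition holds in both cases. After firing, the mean of $v_2-v_1$ is $\doteq(8/9)\beta^{-4L}$.

*Advance.* The timer level is at least $L-1$, so on entry $S\le\beta^{15}\Theta$. By the observation the timer is unchanged if the test did not fire. Otherwise its common level becomes $L+4$.

*Multiply.* On entry $U$ has mean zero, so $P(\mu)=0$. If the test did not fire, both factors of $P$ have mean zero and $S=0$.

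If it fired, the timer's local scores and the threshold have the form in the observation, with common factor $(8/9)\beta^{-4L}$ and $L'=r_iL-1$. We must check that the flag does not interfere. Let $\ell\ge L+4$ be the lowest current timer level. During a cycle the mean of $U$ has absolute value at most $(8/3+o(1))\beta^{-4\ell}$. So the flag's local scores are at most $(8/3+o(1))\beta^{-4\ell-3L}$. The largest timer score is at least $(8/9-o(1))\beta^{-4L-3\ell}$. The ratio is at most

$$(3+o(1))\beta^{L-\ell}\le1/3+o(1).$$

Thus only the timer is cut, and it stops at level $5r_im-1$. It now stores $\Gamma(m)\ge m+1$.

*Halt.* Since $\omega$ has mean zero, $P(\mu)=0$ and the flag's local scores vanish. If the test did not fire, $S=0$. If it fired, the binary covariates in $\omega$ have equal local scores of order $\beta^{-4L}$, far above $\Theta=\beta^{-7L}$. By (8) and (9) they are exactly the optimal covariates, with a fixed margin.

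Unless a binary covariate has been selected, the flag levels now lie in $\{L,L+1\}$ and the timer stores the correct value for time $m+1$. This completes the induction.

*Step 4: conclusion.* By Lemma 4.2 a binary covariate is selected if and only if $e\in H$. Let $K(e)$ be the depth at which this happens, with $K(e)=\infty$ if it never does. The preceding cuts do not depend on $\omega$ or $\zeta$. Every machine step uses at least one cut, so $K(e)\ge\operatorname{time}(e)$. Every comparison had a fixed margin, which gives $c_0$. At depth $k$ the top score is at least $\Lambda/2$ and $s\le s_0+k$, which gives $C_0$. □

**Proof of Lemma 4.5.** View $g$ as a polynomial in a vector $\xi\in[-1,1]^{N+6}$ consisting of the hinge features and $\omega$. Its degree is at most $N+1$.

The $(N+1)$-st powers of affine functions span the polynomials of degree at most $N+1$. It suffices to use rational affine functions close to the constant $1/2$. Indeed, a linear functional that annihilates their powers gives a polynomial in the affine coefficients that vanishes on a dense subset of an open set, and hence everywhere. We can therefore write

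$$g(\xi)=\sum_\nu a_\nu t_\nu(\xi)^{N+1},$$

where $a_\nu\in\mathbb Q[\zeta]$ and each $t_\nu$ is rational, affine, and maps the cube into $[0,1]$.

Name the masked covariates $z_l,z_l'$ for $l\le N$, and put $Z_l=2\operatorname{dist}(z_l+z_l',\mathbb Z)$. Given the original covariates and any one masked covariate, $Z_1,\dots,Z_N$ are independent and uniform on $[0,1]$. Repeated integration gives $E(t-\sum_lZ_l)_+=t^{N+1}/(N+1)!$ for $t\in[0,1]$. So

$$\mathcal N=(N+1)!\sum_\nu a_\nu\Big(t_\nu(\xi)-\sum_lZ_l\Big)_+$$

has the required conditional mean. On the sampling space, each coordinate of $\xi$ and each $Z_l$ is a rational combination of ReLU units applied to the covariates. These units form the first hidden layer, and the displayed units form the second. □

**Proof of Theorem 3.1.** Consider a node in which no masked covariate has been cut. By Lemma 4.5, masked covariates have zero gain there, and all other gains are those of $F=w_1w_2+\delta g$. While $w_1$ and $w_2$ are both unsplit, these are $\delta^2$ times the gains of $g$. So Proposition 4.4 describes the trunk. By (7), each trunk node has probability at least $1-\varepsilon$.

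Since $|f-w_1w_2|\le\varepsilon$, the standard deviation of $f$ in each trunk node, including the root, lies in $[1-\varepsilon,1+\varepsilon]$. For finite $K\le K(e)$ it follows that

$$R_K^2\le1-\frac{(1-\varepsilon)^3}{(1+\varepsilon)^2}\le5\varepsilon=\eta. \tag{10}$$

If $e\in H$, the last trunk node is split on $w_1$. In each child, $w_2$ has gain $1$ and every other split has gain at most $\varepsilon^2$. So $w_2$ is split next, and the four resulting nodes have variance at most $\varepsilon^2$. The rest of the space has probability at most $\varepsilon$. For $K\ge K(e)+2$,

$$1-R_K^2\le\frac{\varepsilon^2+\varepsilon(1+\varepsilon)^2}{(1-\varepsilon)^2}\le2\varepsilon. \tag{11}$$

The tree that splits only on $w_1$ and $w_2$ has fidelity at least $1-\varepsilon^2/(1-\varepsilon)^2\ge1-\eta$.

For the last assertion take $\zeta=1/\pi$. We prove by induction over all nodes that the endpoints are algebraic, no masked covariate has been cut, and the optimal split is unique. Each hinge covariate ranges over $[-1,h]$ with $h>0$ or over a positive interval. Its feature has a unique best cut, namely $\kappa(h)$ or the midpoint. That cut, the feature's mean and the feature's best gain are positive algebraic numbers.

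The score of a hinge covariate $x$ is therefore $|p_x(\zeta)|$ for a polynomial $p_x$ with algebraic coefficients. For $k\ge1$, the coefficient of $\zeta^k$ is nonzero exactly when $J_k$ contains $x$. Every hinge covariate occurs in some $J_k$, and for any two of them some $J_k$ contains exactly one. Since $\zeta$ is transcendental, the hinge scores are transcendental and pairwise distinct. In particular they are positive, so no masked covariate is selected.

The binary scores are algebraic, so they cannot tie with a hinge score. Finally, $w_2$ has zero gain until $w_1$ is split, and $w_1$ cannot be split twice. Hence the optimum is unique. □

**Proof of Theorem 3.2.** Form $Z_0$ from two further masked covariates as in Lemma 4.5. Let the teacher be the indicator that $f-(1+\varepsilon)(2Z_0-1)>0$. Given the original covariates and any one masked covariate, its mean is $1/2+F/(2+2\varepsilon)$. So on the trunk, and on the two children of its last node, its gains are a fixed multiple of those in the preceding proof.

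In a trunk node the mean of $F$ has absolute value at most $\varepsilon$, so each class has conditional probability at least $(1-\varepsilon)/2$. The disagreement is then at least $(1-\varepsilon)^2/2\ge1/2-\eta$. After the splits on $w_1$ and $w_2$, the minority class has conditional probability at most $\varepsilon$ in each of the four nodes. The total disagreement is at most $2\varepsilon$, and further splits cannot increase it. □

**Proof of Theorem 3.3.** Apply the first paragraph of the proof of Theorem 3.1 with $\omega=(w_1+w_2)/2$. If $e\notin H$, every node off the trunk has probability at most $\varepsilon$. Both assertions now follow from Proposition 4.4. □

**Proof of Theorem 3.4.** Put $\rho=n^{-1/3}$. We take $c\le1/2$, so the tree has at most $n^{0.35}$ leaves.

*Step 1: fitted splits are nearly optimal.* Suppose $|Y|\le B$. The functions $1_A(X)$ and $Y1_A(X)$, indexed by boxes $A$, form bounded VC-subgraph classes. Their expected maximal empirical deviation is $O(n^{-1/2})$, uniformly over distributions (van der Vaart and Wellner, 1996, Section 2.14). By the bounded differences inequality, the deviation exceeds $n^{-2/5}$ with probability at most $\exp(-c'n^{1/5})$ for large $n$. In the resampling scheme, apply this conditionally in each node and take a union bound. From now on we work on the event that all these deviations are at most $n^{-2/5}$.

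Let $\Psi(A)=(E[Y1_A])^2/\Pr(A)$, with $0/0=0$. Then

$$\Pr(A)\,\Delta=\Psi(A_l)+\Psi(A_r)-\Psi(A).$$

The map $(a,b)\mapsto a^2/b$ is Lipschitz on the convex cone $\{|a|\le Bb\}$, which contains both the empirical and the population pairs. Hence, for large $n$, every node of probability at least $1/4$ and depth less than $K_n$ is split, and the true gain of its split is within $\rho$ of optimal.

*Step 2: the fitted trunk follows the population trunk.* Let $\Delta_k$ be the optimal gain at depth $k$ of the population trunk. By Proposition 4.4, $\Delta_k\ge\delta^2\exp(-C_0(k+1))$. Take $c\le1/(24C_0)$. Then $\Delta_k\ge\rho^{1/7}$ for $k\le\min(K_n,K(e))$ and large $n$.

We show by induction over these $k$ that the fitted trunk node was reached through the same covariates, and that its hinge supports are $[-1,\hat h_x]$ with $\hat h_x>0$ and $|\hat h_x-h_x|\le k\rho^{1/3}$. Here $h_x$ is the population endpoint.

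On such nodes the best gain of each covariate is a Lipschitz function of the endpoints, by multilinearity and Lemma 4.1. So it differs from its population value by $O(\rho^{1/3}\log n)=o(\Delta_k)$. By the margin in Proposition 4.4 and Step 1, the fitted split uses a covariate that is optimal in the population node.

If $k<K(e)$, this is a hinge covariate $x$, and the cut attains at least $1-2\rho^{6/7}$ times its best gain. By Lemma 4.1 the cut is positive and within $\rho^{1/3}$ of $\kappa(\hat h_x)$ for large $n$. Since $\kappa$ is $1$-Lipschitz, the endpoint error grows by at most $\rho^{1/3}$. This completes the induction.

*Step 3: fidelity.* If $e\notin H$, the fitted tree is constant on a trunk node of probability at least $1-\varepsilon$ in which $w_1,w_2$ are unsplit. The bound (10) applies.

If $e\in H$, then $K_n\ge K(e)+2$ for large $n$. By Steps 1 and 2 the fitted tree splits on $w_1$ at depth $K(e)$, and then on $w_2$ in both children. With exact leaf means it would satisfy (11). It remains to account for the estimated means $\hat m_A$. On our event $\Pr(A)|\hat m_A-m_A|\le(1+B)n^{-2/5}$, and always $|\hat m_A-m_A|\le2B$. So estimation adds

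$$\sum_A\Pr(A)(\hat m_A-m_A)^2=O(n^{0.35-0.4})=o(1)$$

to the squared error. Since $2\varepsilon<\eta$, part 1 follows.

*Step 4: oscillation.* For $f'$ and $e\notin H$, Step 2 proves the assertion. For $e\in H$, it shows that with probability tending to one the trunk node at depth $K(e)$ is split on $w_1$ or $w_2$. The teacher, the sampling distribution and the tie rule are invariant under exchanging these covariates. The two probabilities are therefore equal, and each tends to $1/2$. □

**Proof of Corollary 3.5.** The map $e\mapsto\Omega_e$ is computable, so by Theorems 3.1 and 3.3 an algorithm for either question would decide $H$. A Monte Carlo algorithm can be made deterministic: simulate it on longer and longer strings of random bits until one answer has accumulated probability greater than $1/2$.

By (10), a subtree of the population tree with fidelity above $\eta$ has depth greater than $K(e)$, and hence more than $\operatorname{time}(e)$ leaves. A computable bound on the number of leaves would thus bound the running time of every halting input, and would decide $H$. □

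## References

Andrade, G. P., R. Frongillo, and G. Piliouras (2023). No-regret learning in games is Turing complete. In *ACM Conference on Economics and Computation*.

Banerjee, M. and I. W. McKeague (2007). Confidence sets for split points in decision trees. *Annals of Statistics 35*, 543–574.

Bastani, O., C. Kim, and H. Bastani (2017). Interpreting blackbox models via model extraction. arXiv:1705.08504.

Biau, G., L. Devroye, and G. Lugosi (2008). Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research 9*, 2015–2033.

Blanc, G., J. Lange, M. Qiao, and L.-Y. Tan (2021). Decision tree heuristics can fail, even in the smoothed setting. In *APPROX/RANDOM*.

Blanc, G., J. Lange, and L.-Y. Tan (2020). Top-down induction of decision trees: rigorous guarantees and inherent limitations. In *Innovations in Theoretical Computer Science*.

Breiman, L., J. Friedman, R. Olshen, and C. Stone (1984). *Classification and Regression Trees*. Wadsworth.

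Bühlmann, P. and B. Yu (2002). Analyzing bagging. *Annals of Statistics 30*, 927–961.

Chi, C.-M., P. Vossler, Y. Fan, and J. Lv (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics 50*, 3415–3438.

Conway, J. H. (1972). Unpredictable iterations. In *Proceedings of the 1972 Number Theory Conference*, Boulder, pp. 49–52.

Craven, M. and J. Shavlik (1996). Extracting tree-structured representations of trained networks. In *Advances in Neural Information Processing Systems 8*.

Fayyad, U. M. and K. B. Irani (1992). On the handling of continuous-valued attributes in decision tree generation. *Machine Learning 8*, 87–102.

Hinton, G., O. Vinyals, and J. Dean (2015). Distilling the knowledge in a neural network. arXiv:1503.02531.

Huang, M., T. M. Tang, and A. M. Kenney (2025). Distilling heterogeneous treatment effects: Stable subgroup estimation in causal inference. arXiv:2502.07275.

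Hyafil, L. and R. L. Rivest (1976). Constructing optimal binary decision trees is NP-complete. *Information Processing Letters 5*, 15–17.

Klusowski, J. M. and P. M. Tian (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association 119*, 525–537.

Lu, X. and J. J. Lee (2022). Distillation decision tree. arXiv:2206.04661.

Mazumder, R. and H. Wang (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Minsky, M. (1967). *Computation: Finite and Infinite Machines*. Prentice-Hall.

Scornet, E., G. Biau, and J.-P. Vert (2015). Consistency of random forests. *Annals of Statistics 43*, 1716–1741.

Siegelmann, H. T. and E. D. Sontag (1995). On the computational power of neural nets. *Journal of Computer and System Sciences 50*, 132–150.

Tan, Y. S., J. M. Klusowski, and K. Balasubramanian (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

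van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.

Zhou, Y., Z. Zhou, and G. Hooker (2018). Approximation trees: Statistical stability in model distillation. arXiv:1808.07573.
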